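\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Convergence Time of Fixed-Range Quantized Consensus on Every Connected Static Graph, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantized consensus algorithm of Kashyap et al., in the version where a uniformly chosen node contacts a uniformly chosen neighbor and at most one unit is exchanged. For initial values in a fixed range, Shang et al.\ bounded the expected convergence time on a connected graph $\G$ of size $N$ by the meeting time multiplied by $O(\log N)$, and hence by $O(N^3\log N)$. We determine the order of this time for every connected graph. We define a quantity $\R(\G)$ as the sum of $\lfloor\log_2N\rfloor+1$ electrical energies, each the value of a convex quadratic program in $N$ variables. For initial range at most $K\ge2$, the worst-case expected number of clock ticks lies between $cN\R(\G)$ and $C(K-1)N\R(\G)$, where $c,C>0$ are absolute constants. The bounds match for fixed $K$. In that case the logarithm need only multiply the relaxation time: the convergence time is at most a constant times the average hitting time plus $O(\log N)$ relaxation times, and this is sharp on every connected vertex-transitive graph.
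\end{abstract}

\section{Introduction}
In quantized consensus, the nodes of a network hold integers and must approach their average through pairwise exchanges that preserve the sum \cite{Kashyap}. The problem arises when sensors fuse data over channels of small capacity, when processors balance indivisible jobs, and in distributed voting \cite{Benezit}. A basic question is how the convergence time depends on the network.

Zhu and Mart\'inez \cite{Zhu} gave a polynomial bound for arbitrary graphs. For a fixed initial range, Shang, Cuff, Hui and Kulkarni \cite{Shang} improved it to $O(N^3\log N)$ clock ticks. They bound the meeting time of two walkers through electric networks, and then pay a factor $\log N$ in a union bound. The same step is used for uniformly chosen edges \cite{EB} and for Metropolis rates \cite{BEO}. The two-sided estimate in \cite{EB} concerns the wait for one non-trivial update, and so leaves this factor open. Spectral bounds for the related binary voting problem \cite{Draief,Rybicki} require a positive voting margin. For complete rounded averaging, Berenbrink et al.\ \cite{Berenbrink} reach discrepancy $3$ within the spectral time bound, whereas consensus requires discrepancy $1$. The analogous logarithm for coalescing walks was studied by Oliveira \cite{Oliveira} and by Kanade, Mallmann-Trenn and Sauerwald \cite{KMS}. Every collision is useful in that model. Here only meetings between a high and a low value are useful, and the two kinds may occupy different parts of the graph.

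In this paper we find the cost of each halving of the number of misplaced units, and show that these costs add up to the convergence time. The main difficulty is that the survivors of one halving are not in equilibrium, and waiting for them to mix again is too expensive. We show that a constant number of relaxation times restores enough uniformity.

Our contributions are the following.
\begin{itemize}
\item For every connected graph and every fixed initial range, we determine the worst-case expected convergence time up to a constant factor (Theorem~\ref{main}). To our knowledge, no such characterization was available. If the range $K$ grows with $N$, our two bounds differ by a factor $O(K)$.
\item For fixed range, we deduce the bounds $O(N(\bar H+\tau\log N))$ and $O(N(M+\sqrt{M\tau}\log N))$. Here $\tau$, $\bar H$ and $M$ are the relaxation, average hitting and meeting times, in units of $N$ ticks. Since $\tau\le M$, the second bound strengthens the bound $O(NM\log N)$ of \cite{Shang}. The first is sharp on all vertex-transitive graphs. It saves a factor $\log N$ on hypercubes and on tori of fixed dimension at least two, and it shows that the cycle attains $N^3\log N$.
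\end{itemize}
Section~\ref{problem} specifies the algorithm. Section~\ref{analysis} proves the bounds and gives examples, and Section~\ref{conclusion} concludes.

\section{Problem Statement}\label{problem}
Let $\G=(\V,\mathcal E)$ be a connected simple graph with $N\ge2$ nodes, and let $d_x$ be the degree of $x$. Each node has an independent Poisson clock of rate $1$, and contacts a uniformly chosen neighbor when its clock ticks. Edge $\{x,y\}$ is therefore activated at rate
\[
w_{xy}=\frac1{d_x}+\frac1{d_y}.
\]
We put $w_{xy}=0$ for other pairs. The rates sum to $N$, so the expected number of ticks until convergence is $N$ times the expected continuous time. All proofs use continuous time.

\subsection{Quantized Consensus}
Node $x$ holds an integer $Q_x$. Suppose that $\{x,y\}$ is activated and $Q_x\le Q_y$. The rules are those of \cite{Kashyap,Shang}:
\begin{enumerate}
\item If $Q_y-Q_x\ge2$, one unit moves from $y$ to $x$.
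\item Otherwise the two values are swapped.
\end{enumerate}
The sum is preserved, the maximum never increases, and the minimum never decreases.

\begin{mydef}[Convergence Time]
The range of a state is $\max_xQ_x-\min_xQ_x$. The algorithm has converged when the range is at most $1$. Let $T(\G,K)$ be the largest expected number of ticks until convergence, over all initial states of range at most $K$.
\end{mydef}

\emph{Remark:} Some dependence on $K$ is unavoidable. Join the centers of two stars with $N/2$ nodes each, and give one star the value $K$ and the other the value $0$. At least $(K-1)N/4$ units must cross an edge of rate $4/N$, so $T(\G,K)\ge(K-1)N^3/16$. The bound of \cite{Shang} should thus be read with $K$ fixed.

\section{Convergence Time Analysis}\label{analysis}
Our main result uses the quantity $\R(\G)$ of Definition~\ref{energy} below.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for every connected graph $\G$ with $N\ge2$ nodes and every integer $K\ge2$,
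\[
cN\R(\G)\le T(\G,K)\le C(K-1)N\R(\G).
\]
\end{thm}

Section~\ref{notation} reduces the problem to an annihilation process. Sections~\ref{spreading} and~\ref{meetings} analyze one halving, and Section~\ref{bounds} combines the halvings.

\subsection{Definition and Notation}\label{notation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Inner products and norms of functions on $\V^j$ refer to the uniform probability measure.

A \emph{walk} is the Markov chain with generator $(Lg)(x)=\sum_yw_{xy}(g(y)-g(x))$. This is the biased walk of \cite{Shang} in continuous time. The matrix $P_t=e^{tL}$ is symmetric, so the stationary distribution is uniform. Write $\Pi$ for averaging over $\V$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $-L$, with orthonormal eigenfunctions $\varphi_1=1,\varphi_2,\dots,\varphi_N$. Put
\[
\lambda=\lambda_2,\qquad \tau=1/\lambda,\qquad
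p_t(x,y)=NP_t(x,y)=\sum_ie^{-\lambda_it}\varphi_i(x)\varphi_i(y).
\]

\begin{mydef}[Meeting Energies]\label{energy}
For a probability vector $\mu$ on $\V$ and $r\in\{1,2\}$, let
\[
I_r(\mu)=\int_0^\infty e^{-\lambda t}\sum_{x,y}\mu(x)\mu(y)\,p_t(x,y)^r\,dt.
\]
Define
\[
R_n=\min_\mu\Big\{I_1(\mu)+\frac{I_2(\mu)}n\Big\},\qquad
\R=\R(\G)=\sum_{i=0}^{\lfloor\log_2N\rfloor}R_{2^i}.
\]
\end{mydef}

With $\mu(g)=\sum_x\mu(x)g(x)$, the spectral expansion gives
\[
I_1(\mu)=\sum_i\frac{\mu(\varphi_i)^2}{\lambda+\lambda_i},\qquad
I_2(\mu)=\sum_{i,j}\frac{\mu(\varphi_i\varphi_j)^2}{\lambda+\lambda_i+\lambda_j}.
\]
Both are convex quadratic forms in $\mu$, and both are at least $\tau$. Clearly $R_{2n}\le R_n\le2R_{2n}$. Taking $\mu$ uniform gives
\begin{equation}\label{basic}
\tau\le R_n\le\tau+\frac1n\sum_{i=1}^N\frac1{\lambda+2\lambda_i}\le\tau\Big(1+\frac Nn\Big).
\end{equation}
Let $L_1=L$, and let $L_2$ be the generator of two independent walks. Since $I_r$ is a quadratic form of the resolvent $(\lambda-L_r)^{-1}$,
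\begin{equation}\label{dual}
I_r(\mu)=\max_{g:\V^r\to\mathbb R,\ g\ne0}\frac{\mu(g)^2}{\langle g,(\lambda-L_r)g\rangle},
\end{equation}
where for $r=2$ we place $\mu$ on the diagonal of $\V^2$. In electrical terms, $I_r(\mu)$ is the power dissipated when a unit current with distribution $\mu$ enters $\G$, or the diagonal of $\G\times\G$, and every node leaks to ground.

\begin{mydef}[Labels and Tokens]
Place a distinct label on each node, and swap the two labels on an edge whenever it is activated. These two labels are then said to meet. A state $\eta\in\{-1,0,1\}^{\V}$ is balanced if its sum is zero, and its nonzero entries are called tokens. For the algorithm started from a balanced state, $\Omega_t$ is the set of nodes holding tokens at time $t$, and $k_t=|\Omega_t|/2$. Let $T_0$ be the largest expected continuous time until $k_t=0$, over all balanced initial states.
\end{mydef}

Tokens travel with their labels, and two tokens of opposite sign annihilate when their labels meet. For \emph{independent} walks we use a different word: they \emph{collide} when they occupy the same node.

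\begin{lem}\label{reduce}
For $K\ge2$, we have $NT_0\le T(\G,K)\le(K-1)NT_0$.
\end{lem}
\begin{proof}
A balanced state has range at most $1$ only if it is zero, which gives the first inequality.

An activation of $\{x,y\}$ replaces $Q_x$ by the median of $Q_x-1$, $Q_y$ and $Q_x+1$. Two copies of the algorithm driven by the same clocks therefore preserve the coordinatewise order. Let $Q$ have range at least $2$ and maximum $a$. Replacing $Q$ by $-Q$ if necessary, assume that the number $k$ of maximal nodes is at most the number of minimal nodes. Put $\eta=1$ on the maximal nodes, $\eta=-1$ on $k$ minimal nodes, and $\eta=0$ elsewhere. Then $\eta$ is balanced and $Q\le a-1+\eta$. When $\eta$ has become zero, the maximum of $Q$ is at most $a-1$. So the range decreases within expected time $T_0$, and at most $K-1$ decreases are needed.
\end{proof}

\subsection{Spreading of the Tokens}\label{spreading}
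\begin{mydef}[Spread Sets]
For a random set $\Omega\subseteq\V$, let $\rho_j(x_1,\dots,x_j)$ be the probability that $x_1,\dots,x_j$ are distinct and belong to $\Omega$. The set is $\kappa$-spread if $\|\rho_j\|\le(\kappa/N)^j$ for every $j\ge1$.
\end{mydef}

Initial states may be random, but are independent of the clocks. We use three elementary properties.
\begin{itemize}
\item Every random set is $N$-spread, and any random subset of a $\kappa$-spread set is $\kappa$-spread.
\item If $\Omega_0$ is $\kappa$-spread, so is $\Omega_t$ for each fixed $t$. Indeed, the motion of $j$ labels has a doubly stochastic kernel, which is an $L^2$ contraction.
\item A set that is always contained in one of $s$ given $\kappa$-spread sets is $s\kappa$-spread, by the triangle inequality.
\end{itemize}
We call a set $\kappa$-spread \emph{on an event} if it becomes $\kappa$-spread when replaced by the empty set outside that event. By the strong Markov property, the lemmas below can be applied at a stopping time, on any event determined by that time.

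The next lemma is Liggett's correlation inequality \cite[Ch.~VIII]{Liggett}. We include the proof because we need moving obstacles.

\begin{lem}\label{liggett}
Let $(D_s)$ be a deterministic, right-continuous, piecewise constant family of subsets of $\V$. Let $S_s$ be the set of positions of the labels that start in $S$, and let $X$ be a walk. For every $z:\V\to[0,\infty)$,
\[
\E\Big[\prod_{x\in S_t}z(x);\ S_s\cap D_s=\emptyset\text{ for all }s\le t\Big]
\le\prod_{x\in S}\E_x\big[z(X_t);\ X_s\notin D_s\text{ for all }s\le t\big].
\]
\end{lem}
\begin{proof}
The right side is again a product of values of a nonnegative function. By the Markov property it therefore suffices to treat a constant set $D$. Let $z_t(x)$ be the factor on the right, and put $F_t(S)=\prod_{x\in S}z_t(x)$. Then $z_t=0$ on $D$, and $\partial_tz_t=Lz_t$ off $D$. If $\mathcal L$ is the generator of $(S_s)$ and $S\cap D=\emptyset$, the product rule gives
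\[
(\partial_t-\mathcal L)F_t(S)=\sum_{\{x,y\}\subseteq S}w_{xy}\big(z_t(x)-z_t(y)\big)^2\prod_{v\in S\setminus\{x,y\}}z_t(v)\ge0.
\]
Hence $F_{t-s}(S_s)$, stopped when $S_s$ intersects $D$, is a supermartingale. Comparing $s=0$ with $s=t$ proves the claim.
\end{proof}

\begin{lem}\label{smooth}
If $\Omega_0$ is $\kappa$-spread and always has at most $m$ elements, then $\Omega_t$ is $e(m+e^{-\lambda t}\kappa)$-spread.
\end{lem}
\begin{proof}
We use Gurvits's form of the van der Waerden inequality \cite{Gurvits}: every nonnegative $j\times j$ matrix $A$ satisfies
\[
\inf_{z>0}\frac{\prod_i(Az)_i}{\prod_iz_i}\le\frac{j^j}{j!}\operatorname{per}A\le e^j\operatorname{per}A.
\]
Let $|S|=|S'|=j$. Lemma~\ref{liggett}, with no obstacles and with $z$ supported on $S'$, gives
\[
\Pr(S_t=S')\prod_{y\in S'}z(y)\le\prod_{x\in S}(P_tz)(x).
\]
Thus $\Pr(S_t=S')\le e^j\operatorname{per}\,(P_t(x,y))_{x\in S,y\in S'}$. Let $\rho_j$ and $\rho_j'$ correspond to $\Omega_0$ and $\Omega_t$. Multiplying by $\Pr(S\subseteq\Omega_0)$ and summing over $S$, we obtain the pointwise bound
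\[
\rho_j'\le e^jP_t^{\otimes j}\rho_j.
\]
Write $P_t=\Pi+(P_t-\Pi)$, where $\|P_t-\Pi\|=e^{-\lambda t}$, and expand the tensor power. Since $|\Omega_0|\le m$, the average of $\rho_j$ over any $j-i$ coordinates is at most $(m/N)^{j-i}\rho_i$, with $\rho_0=1$. Therefore
\[
\|\rho_j'\|\le e^j\sum_{i=0}^j\binom ji e^{-i\lambda t}\Big(\frac\kappa N\Big)^i\Big(\frac mN\Big)^{j-i}
=\Big(\frac{e(m+e^{-\lambda t}\kappa)}N\Big)^j.\qedhere
\]
\end{proof}

\subsection{Meeting Times of Many Walkers}\label{meetings}
The next two lemmas identify $R_n$ as the time scale on which about $n$ spread tokens annihilate. They build on the classical relation between hitting probabilities and minimal energy; see \cite{BPP}. The device of doubling the meeting rate, in order to compare labels with independent walks, follows \cite{Shang}.

\begin{lem}\label{fast}
There is an absolute constant $c_0>0$ such that, if $\Omega_0$ is $\kappa$-spread, then for all integers $n\ge1$ and all $t\ge0$,
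\[
\Pr(k_t\ge n)\le(e\kappa/n)^{2n}\exp(-c_0nt/R_n).
\]
\end{lem}
\begin{proof}
We may assume that $2n\le N$. Write $R=R_n$, and let $\mu$ attain this minimum.

\emph{Step 1: a weighted count of collisions.} For independent stationary walks $X,Y$, put
\[
Z=\frac{N^2}R\int_0^R\mu(X_s)\one\{X_s=Y_s\}\,ds,\qquad
\zeta(X)=\E[Z\mid X]=\frac NR\int_0^R\mu(X_s)\,ds.
\]
Then $\E Z=1$. The function $g_r(t)=\sum_{x,y}\mu(x)\mu(y)p_t(x,y)^r$ equals $1$ plus a nonnegative combination of exponentials $e^{-at}$ with $a\ge\lambda$. Since $1/a\le2/(\lambda+a)$, we have $\int_0^Rg_r\le R+2I_r(\mu)$. The Markov property now gives
\[
\E\zeta(X)^2\le\frac2R\int_0^Rg_1\le6,\qquad
\E Z^2\le\frac2R\int_0^Rg_2\le6n.
\]
Consequently, each of the events $\{Z>36n\}$, $\{\zeta(X)>36\}$ and $\{\zeta(Y)>36\}$ contributes at most $1/6$ to $\E Z$.

Mark each walk independently with probability $1/2$, and regard the mark as part of the walk. Set $W(X,Y)=Z/(36n)$ if both walks are marked and none of the three events occurs. Otherwise set $W(X,Y)=0$. With $\beta=1/288$,
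\begin{equation}\label{kernel}
0\le W\le1,\qquad \E[W\mid X]\le\frac1n,\qquad\E[W\mid Y]\le\frac1n,\qquad\E W\ge\frac\beta n.
\end{equation}

\emph{Step 2: two stationary groups.} Take independent stationary walks $X^1,\dots,X^n,Y^1,\dots,Y^n$, marked as above. Let $\bar p$ be the probability that no marked $X^a$ collides with a marked $Y^b$ during $[0,R]$. Define
\[
U=\E\Big[1-\prod_{b=1}^n\big(1-W(X^1,Y^b)\big)\ \Big|\ Y^1,\dots,Y^n\Big].
\]
Since $W>0$ requires a collision between marked walks, $\bar p\le\E(1-U)^n$. We have $1-(1-v)^n\ge nv/2$ for $0\le v\le1/n$, so (\ref{kernel}) gives $\E U\ge\beta/2$. Also by (\ref{kernel}), changing one $Y^b$ changes $U$ by at most $1/n$. The bounded differences inequality \cite{McDiarmid} then gives $\E e^{s(U-\E U)}\le e^{s^2/(8n)}$ for all real $s$. Hence
\begin{equation}\label{pbar}
\bar p\le\E e^{-2\beta nU}\le e^{-\beta^2n/2}.
\end{equation}

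\emph{Step 3: the decay rate for independent walks.} Let $\mathcal K_t$ be the semigroup of the $2n$ walks, without marks, killed when some $X^a$ collides with some $Y^b$. It is symmetric, so $\|\mathcal K_t\|=e^{-\Lambda t}$ for some $\Lambda$.

For a set $J$ of coordinates, let $\Pi_J$ average over those coordinates. Let $p_J$ be the stationary probability that no such collision occurs among the walks in $J$ during $[0,R]$. Ignoring collisions that involve a walk outside $J$, we see that $\Pi_J\mathcal K_R\Pi_J$ is entrywise at most $p_J\,\Pi^{\otimes J}\otimes P_R^{\otimes J^c}$. The norm of a nonnegative matrix is monotone in its entries, so $\|\Pi_J\mathcal K_R\Pi_J\|\le p_J$.

We also have $\mathcal K_\tau\le P_\tau^{\otimes2n}$ entrywise. Comparing eigenvalues shows that, as quadratic forms,
\[
0\preceq P_\tau^{\otimes2n}\preceq\Big(\frac{\mathrm{Id}+\Pi}2\Big)^{\otimes2n}=4^{-n}\sum_J\Pi_J.
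\]
It follows that
\[
\|\mathcal K_{R+\tau}\|\le\|\mathcal K_{R/2}P_\tau^{\otimes2n}\mathcal K_{R/2}\|
\le4^{-n}\sum_J\|\mathcal K_{R/2}\Pi_J\mathcal K_{R/2}\|
=4^{-n}\sum_J\|\Pi_J\mathcal K_R\Pi_J\|\le\bar p.
\]
By (\ref{pbar}) and $\tau\le R$, we obtain $\Lambda\ge\beta^2n/(4R)$.

\emph{Step 4: return to labels.} Consider ordered pairs $(A,B)$ of disjoint $n$-element sets. Let $\mathcal L_0$ be the symmetric generator that moves an element $x$ of either set to a node $y\notin A\cup B$ at rate $w_{xy}$. Put $v(A,B)=\sum_{a\in A,b\in B}w_{ab}$.

If $A$ and $B$ move with two independent copies of the label process, and are killed when they intersect, the generator is $\mathcal L_0-2v$. Condition on the path of $B$ and use Lemma~\ref{liggett} to replace $A$ by independent walks. Then condition on these walks and replace $B$ in the same way. This shows that every row sum of $e^{t(\mathcal L_0-2v)}$ is at most $\max\mathcal K_t1\le N^ne^{-\Lambda t}$. Letting $t\to\infty$ gives $-\mathcal L_0+2v\succeq\Lambda$.

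If instead both sets move with the same label process, and are killed when a label of $A$ meets a label of $B$, the generator is $\mathcal L_0-v$. Since $-\mathcal L_0\succeq0$,
\[
-\mathcal L_0+v\succeq\tfrac12(-\mathcal L_0+2v)\succeq\Lambda/2.
\]
For a tuple of $2n$ distinct nodes, let $q_t$ be the probability that none of the first $n$ labels meets any of the last $n$ by time $t$. Put $q_t=0$ on other tuples. The last display implies $\|q_t\|\le e^{-\Lambda t/2}$. Surviving tokens of opposite sign have never met, so
\[
\Pr(k_t\ge n)\le\frac{N^{2n}}{(n!)^2}\langle\rho_{2n},q_t\rangle\le\frac{\kappa^{2n}}{(n!)^2}e^{-\Lambda t/2}.
\]
Since $n!\ge(n/e)^n$, the lemma holds with $c_0=\beta^2/8$.
\end{proof}

\begin{lem}\label{slow}
If $\Omega_0$ is $\kappa$-spread, then for all integers $n\ge1$ and all $t\ge\tau$,
\[
\Pr(k_0-k_t\ge4n)\le\Big(\frac{e\kappa}{8n}\Big)^{8n}\Big(\frac{1200\,t}{R_n}\Big)^{n/2}.
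\]
\end{lem}
\begin{proof}
Let $\mu$ attain $R=R_n$, and define
\[
f(x)=\int_0^\infty e^{-\lambda s}\sum_z\mu(z)p_s(z,x)\,ds,\qquad
h(x,y)=\int_0^\infty e^{-\lambda s}\sum_z\mu(z)p_s(z,x)p_s(z,y)\,ds.
\]
Moving $\mu$ toward the point mass at $x$ cannot decrease the objective. Differentiating gives $f(x)+h(x,x)/n\ge R$ for every $x$. Let $D=\{x:f(x)\ge R/2\}$, so that $h(x,x)\ge nR/2$ off $D$.

For independent stationary walks $X,Y$, both $e^{-\lambda s}f(X_s)$ and $e^{-\lambda s}h(X_s,Y_s)$ are nonnegative supermartingales with initial mean $\tau$. Cover $[0,t]$ by at most $2t/\tau$ intervals of length $\tau$, and apply the maximal inequality on each. With $\alpha=4et/R$, this gives
\begin{equation}\label{cut}
\Pr(X\text{ visits }D\text{ by time }t)\le\alpha,\qquad
\Pr(X,Y\text{ collide outside }D\text{ by time }t)\le\frac\alpha n.
\end{equation}
Suppose that $8n$ independent stationary walks contain $2n$ disjoint pairs that collide by time $t$. Then either $n$ of the walks visit $D$, or $n$ disjoint pairs collide outside $D$. The probability of this is at most
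\begin{equation}\label{matching}
\binom{8n}n\alpha^n+\frac{(32n^2)^n}{n!}\Big(\frac\alpha n\Big)^n\le(40e\alpha)^n\le(1200\,t/R)^n.
\end{equation}

For $8n$ distinct starting nodes, let $q$ be the probability that their labels can be split into $4n$ pairs, each of which meets by time $t$. Put $q=0$ on other tuples. Call these labels active at time $0$. Deactivate two active labels when they meet. While two active labels are at nodes $x,y$, also deactivate them at an additional rate $w_{xy}$. The active labels then have exactly the transition rates of independent walks that are removed in pairs upon collision.

Two labels that remain active have never met. So if there are $4n$ disjoint meeting pairs, at least $4n$ labels have been deactivated, in at least $2n$ removals. For independent walks, these removals give $2n$ disjoint colliding pairs. Thus $\|q\|^2\le\langle1,q\rangle\le(1200\,t/R)^n$ by (\ref{matching}). Finally,
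\[
\Pr(k_0-k_t\ge4n)\le\frac{N^{8n}}{(8n)!}\langle\rho_{8n},q\rangle\le\Big(\frac{e\kappa}{8n}\Big)^{8n}\|q\|.\qedhere
\]
\end{proof}

\subsection{Upper and Lower Bounds on Quantized Consensus}\label{bounds}
\begin{lem}\label{upper}
$T_0\lesssim\R$.
\end{lem}
\begin{proof}
Choose $C_1\ge1$ with $(400e)^2e^{-c_0C_1}\le1/4$. Starting from any balanced state, run stages indexed by $n=2^{\lfloor\log_2N\rfloor},\dots,2,1$. Stage $n$ consists of a period of length $C_1R_n$ followed by one of length $3\tau$. It succeeds if $k<n$ at the end of the first period.

We claim that the token set is $16n$-spread at the start of stage $n$, on the event that all earlier stages succeeded. This holds for the first stage because $N\le16n$. Suppose it holds for stage $n$. On success, at most $2n$ tokens remain after the first period. By Lemma~\ref{smooth}, the second period makes them $8n$-spread, since $e(2+16e^{-3})<8$. This is the claim for stage $n/2$.

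By Lemma~\ref{fast}, stage $n$ is the first to fail with probability at most $4^{-n}$. So with probability at least $2/3$, all tokens disappear by time $(C_1+3)\R$. This holds for every balanced initial state, and the Markov property gives $T_0\le\frac32(C_1+3)\R$.
\end{proof}

\begin{lem}\label{lower}
$\R\lesssim T_0+\tau\ln N$.
\end{lem}
\begin{proof}
For $N<4$ this follows from (\ref{basic}), so let $N\ge4$. For $\varepsilon\in(0,1)$ put $s=\lceil C_1/\varepsilon\rceil$, with $C_1$ as above. Fix $\varepsilon$ so small that
\begin{equation}\label{eps}
(s+1)(50e)^{8n}(1200\varepsilon)^{n/2}\le4^{-n}\qquad\text{for all }n\ge4.
\end{equation}
This is possible because $s+1\le3C_1/\varepsilon$ and $\varepsilon^{n/2-1}\le\varepsilon^{n/4}$. Next fix $C_2\ge\max(129,1/\varepsilon)$ so large that
\begin{equation}\label{ctwo}
e\,(64+400se^{-C_2\varepsilon})\le200.
\end{equation}

Call a power of two $n\in[4,N]$ \emph{slow} if $R_n\ge C_2\tau$. If slow values exist, they are $4,8,\dots,n_*$ for some $n_*$, and (\ref{basic}) gives $128n_*\le N$. Place $64n_*$ tokens of each sign on uniformly random distinct nodes. This token set is $128n_*$-spread. We run stages $n=n_*,n_*/2,\dots,4$, and maintain the following at the start of stage $n$, on the event that all earlier stages succeeded:
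\begin{equation}\label{invariant}
48n\le k\le64n,\qquad\text{and the token set is $400n$-spread.}
\end{equation}

Divide the time after the start of stage $n$ into periods of length $\varepsilon R_n\ge\tau$. Let $l$ be the index of the first period at whose end $k\le32n$. The stage succeeds if $l\le s$ and each of the periods $1,\dots,l+1$ contains fewer than $4n$ annihilations. A successful stage ends with period $l+1$.

Apply Lemma~\ref{fast} to the first $s$ periods together, and Lemma~\ref{slow} to each of the first $s+1$ periods. By the choice of $C_1$ and by (\ref{eps}), stage $n$ is the first to fail with probability at most $2\cdot4^{-n}$.

On success, $28n<k\le32n$ after period $l$, and $24n<k\le32n$ at the end of the stage. On the event that the earlier stages succeeded and $l\le s$, the token set after period $l$ is one of $s$ sets that are $400n$-spread. It is therefore $400ns$-spread, and it has at most $64n$ elements. Period $l+1$ has length at least $C_2\varepsilon\tau$, so Lemma~\ref{smooth} and (\ref{ctwo}) make the set $200n$-spread. This proves (\ref{invariant}) for $n/2$.

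With probability at least $1/2$ all stages succeed, and tokens are then still present at the end. Hence $T_0\ge\frac\varepsilon2\sum_{n\text{ slow}}R_n$, which is also true if no value is slow. Since $R_1+R_2\le6R_4$, we conclude that
\[
\R\le7\sum_{i=2}^{\lfloor\log_2N\rfloor}R_{2^i}\le\frac{14}\varepsilon T_0+7C_2\tau\log_2N.\qedhere
\]
\end{proof}

Lemmas~\ref{liggett}--\ref{lower} hold for arbitrary positive edge rates. The form of $w_{xy}$ enters in the next lemma, where it forces a slowly decaying eigenfunction to be spread over polynomially many nodes.

\begin{lem}\label{spectral}
$T_0\gtrsim N+\tau\ln N$.
\end{lem}
\begin{proof}
Two labels started at uniformly random distinct nodes meet $2t/(N-1)$ times in expectation by time $t$. Giving them opposite tokens and taking $t=(N-1)/4$ shows that $T_0\ge(N-1)/8$. This proves the lemma if $\tau\le\sqrt N$. It also covers bounded $N$, for which there are finitely many graphs. Assume from now on that $N$ is large and $\lambda<N^{-1/2}$.

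Let $u=\varphi_2/\sqrt N$ and $b=\max_x|u(x)|\le1$. Then
\[
\sum_xu(x)=0,\qquad\sum_xu(x)^2=1,\qquad\sum_{\{x,y\}}w_{xy}(u(x)-u(y))^2=\lambda.
\]
We first claim that $b^6\le2^{11}\lambda$. We may assume that $\max u=b$. The set $\{u>b/4\}$ has at most $r=16/b^2$ nodes. Follow a simple path from a maximizer of $u$ until it first reaches a node with $u\le b/2$. This path has at most $r$ edges. If a node before the last has degree at least $2r$, then half of its neighbors have $u\le b/4$, and its edges give $\lambda\ge b^2/32$. Otherwise every edge of the path has rate at least $1/(2r)$, and Cauchy--Schwarz gives $(b/2)^2\le2r^2\lambda$. The claim holds in both cases, so $b^2\le13N^{-1/6}$.

Let $\psi$ be $u$ minus a median of $u$. Then $\sum_x\psi(x)^2\ge1$. After changing the sign of $u$ if necessary, the positive values of $\psi$ contribute at least $1/2$ to this sum. List them as $\psi_1\ge\psi_2\ge\cdots$, and put $\ell=1+\ln N$. Since $\sum_{i\le N}1/i\le\ell$, some $m\le N/2$ satisfies $\psi_m^2\ge1/(2m\ell)$. As $\psi_m\le2b$,
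\begin{equation}\label{mlarge}
m\ge N^{1/6}/(104\ell).
\end{equation}

Fix $m$ nodes with $\psi\ge\psi_m$ and $m$ nodes with $\psi\le0$. Let $k=\lceil\sqrt m\rceil$ and $\delta=k/m$. Put positive tokens on a uniformly random $k$-subset of the first set, and negative tokens on an independent uniformly random $k$-subset of the second. The motions of one and of two labels are doubly stochastic, so at all times
\begin{equation}\label{density}
\Pr(\eta_t(x)\ne0)\le\delta,\qquad\Pr(\eta_t(x)=1,\ \eta_t(y)=-1)\le\delta^2.
\end{equation}

Put $\Phi_t=\sum_xu(x)\eta_t(x)$. Since the state is balanced, $\Phi_0\ge k\psi_m\ge(2\ell)^{-1/2}$. An activation of $\{x,y\}$ changes $\Phi$ by $-\operatorname{sgn}(\eta(x)-\eta(y))\,(u(x)-u(y))$. The drift of $\Phi_t$ is therefore $-\lambda\Phi_t+\xi_t$, where
\[
\xi_t=\sum_{(x,y):\ \eta_t(x)=1,\ \eta_t(y)=-1}w_{xy}(u(x)-u(y)).
\]
So $e^{\lambda t}\Phi_t-\Phi_0-\int_0^te^{\lambda s}\xi_s\,ds$ is a martingale. By (\ref{density}), its second moment is at most $2\delta\lambda\int_0^te^{2\lambda s}ds\le\delta e^{2\lambda t}$.

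The expected integral of the annihilation rate is at most $k$. Cauchy--Schwarz and (\ref{density}) thus give
\[
\E\int_0^te^{\lambda s}|\xi_s|\,ds\le\sqrt k\,\Big(2\delta^2\lambda\int_0^te^{2\lambda s}ds\Big)^{1/2}\le\delta\sqrt k\,e^{\lambda t}.
\]
Since $k\le2\sqrt m$, we obtain $\E|e^{\lambda t}\Phi_t-\Phi_0|\le5m^{-1/4}e^{\lambda t}$. If $k_t=0$ then $\Phi_t=0$, so Markov's inequality gives
\[
\Pr(k_t=0)\le5\sqrt{2\ell}\,m^{-1/4}e^{\lambda t}.
\]
For $t=\tau\ln N/48$ and large $N$, this is less than $1/2$ by (\ref{mlarge}). Hence $T_0\ge\tau\ln N/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{upper}, \ref{lower} and~\ref{spectral} give $T_0\asymp\R$. Now apply Lemma~\ref{reduce}.
\end{proof}

We next express the result through familiar parameters. Let $\bar H=\sum_{i\ge2}1/\lambda_i$. By the eigentime identity \cite{AF}, this is the mean hitting time between two independent uniform nodes. Let $M$ be the largest expected time until two given labels meet, so that $NM$ is the meeting time of \cite{Shang}.

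\begin{cor}\label{hitting}
For every connected graph and every $K\ge2$,
\[
T(\G,K)\lesssim(K-1)N(\bar H+\tau\ln N).
\]
If $\G$ is vertex-transitive, then also $T(\G,K)\gtrsim N(\bar H+\tau\ln N)$.
\end{cor}
\begin{proof}
We have $\sum_{i=1}^N1/(\lambda+2\lambda_i)\asymp\bar H$, so (\ref{basic}) gives $R_n\lesssim\tau+\bar H/n$. On a vertex-transitive graph, averaging a minimizer over the automorphisms shows, by convexity, that the uniform vector is optimal. Then $R_n\asymp\tau+\bar H/n$. Sum over powers of two.
\end{proof}

The hitting time bound of \cite[Lemma~2]{Shang} gives $\tau\le\bar H<3N^2$, so Corollary~\ref{hitting} contains the bound $O(N^3\log N)$ for fixed $K$.

\begin{cor}\label{meeting}
For every connected graph and every $K\ge2$, we have $\tau\le M$ and
\[
NM\le T(\G,K)\lesssim(K-1)N\big(M+\sqrt{M\tau}\,\ln N\big).
\]
\end{cor}
\begin{proof}
A single pair of opposite tokens gives the lower bound. As in Step~4 of Lemma~\ref{fast}, two independent walks move like two labels but are killed at twice the rate. Their expected collision time is therefore at most $M$.

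Start the walks at a maximizer and a minimizer of $\varphi_2$, and stop the martingale $e^{\lambda t}(\varphi_2(X_t)-\varphi_2(Y_t))$ at their collision. This shows that they avoid collision up to time $t$ with probability at least $e^{-\lambda t}$. Hence $M\ge\tau$.

Two stationary walks collide by time $2M$ with probability at least $1/2$. So (\ref{cut}) with $n=1$ gives $R_1\le32eM$. By Cauchy--Schwarz, $I_1(\mu)\le\sqrt{\tau I_2(\mu)}$. Using the minimizer for $R_1$, we get $R_n\le\sqrt{\tau R_1}+R_1/n$. Sum over powers of two.
\end{proof}

Corollary~\ref{meeting} has the same form as the bound of \cite{KMS} for coalescing walks, which has the mixing time in place of $\tau$.

For example, standard estimates of $\tau$ and $\bar H$ \cite{AF} give the following orders for fixed $K$. The lower bound for expanders comes from Lemma~\ref{spectral}. The complete graph agrees with the direct computation in \cite{Draief}.
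\begin{center}
\begin{tabular}{lcccc}
\hline
Graph & $\tau$ & $\bar H$ & Bound $NM\log N$ of \cite{Shang} & $T(\G,K)$\\
\hline
Complete graph, regular expander & $1$ & $N$ & $N^2\log N$ & $N^2$\\
Hypercube & $\log N$ & $N$ & $N^2\log N$ & $N^2$\\
Torus of fixed dimension $d\ge3$ & $N^{2/d}$ & $N$ & $N^2\log N$ & $N^2$\\
Torus of dimension $2$ & $N$ & $N\log N$ & $N^2\log^2N$ & $N^2\log N$\\
Cycle & $N^2$ & $N^2$ & $N^3\log N$ & $N^3\log N$\\
\hline
\end{tabular}
\end{center}

In all these cases $\R$ has order $M+\tau\ln N$. Our last example shows that this simpler formula fails in general, even for trees. As in the construction of \cite{KMS}, meetings are easy only in a small part of the graph.

Let $\ell$ be a large integer. Attach $\ell^2$ paths of $\ell$ nodes each to a root $o$. Join $o$, through one intermediate node, to the center of a star with $s=\lfloor\ell^3/\sqrt{\ln\ell}\rfloor$ leaves. Let $S$ consist of the star and the intermediate node. Then $N\asymp\ell^3$, and all edge rates lie in $[1/2,2]$.

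The mean time to cross an edge toward $o$ is the size of the subtree below it divided by its rate. So every mean hitting time of $o$ is $O(s)$, and eigenvalue interlacing gives $\tau\lesssim s$. The Rayleigh quotient of $\one_S$ gives $\tau\gtrsim s$. For leaves $x,y$ of the star, symmetry gives $P_t(x,y)\le1/s+e^{-t}\one\{x=y\}$. Taking $\mu$ uniform on these leaves yields $R_1\lesssim N^2/s$. Lemmas~\ref{smooth} and~\ref{fast}, applied to one pair of tokens, give $M\lesssim\tau\ln N+R_1$. Therefore
\[
M+\tau\ln N\lesssim N\sqrt{\ln N}.
\]

Now let $\mu$ be arbitrary. If $\mu(S)\ge1/2$, then (\ref{dual}) with $g=\one_S$ gives $I_1(\mu)\gtrsim N$. Otherwise, put $g(x,y)=\min(i,j)/\max(i,j)$ when $x,y$ lie on the same attached path at distances $i,j\ge1$ from $o$. Put $g(o,o)=1$, and $g=0$ elsewhere. Then $\mu(g)\ge1/2$. The differences of $g$ across the edges at $(i,j)$ are $O(1/\max(i,j))$, and $(o,o)$ has $O(\ell^2)$ neighbors. So
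\[
N^2\langle g,(\lambda-L_2)g\rangle\lesssim\ell^4/s+\ell^2\ln\ell\lesssim\ell^2\ln\ell,
\]
and (\ref{dual}) gives $I_2(\mu)\gtrsim N\ell/\ln\ell$. Thus $R_n\gtrsim N$ for all $n\le\sqrt\ell$, and $\R\gtrsim N\ln N$. On these trees the upper bound of Corollary~\ref{meeting} is attained for fixed $K$, and $T_0$ exceeds $M+\tau\ln N$ by a factor of order $\sqrt{\ln N}$.

\section{Conclusions}\label{conclusion}
For a fixed initial range, the worst-case expected convergence time of quantized consensus on any connected static graph has order $N\R(\G)$. The formula adds one electrical energy for each halving of the number of misplaced units, and it can be evaluated from the eigenvalues and eigenvectors of the biased walk by convex optimization. It determines, graph by graph, how much of the logarithm in the meeting time bound is needed. Our bounds do not determine the order when the range grows with $N$.

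\end{document}
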